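# (k+1) and (k+ε)-Approximation Algorithms for the Prophet and Streaming Linear Matroid k-Parity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear matroid $k$-parity problem asks for a heaviest subfamily of given subspaces, each of dimension at most $k$, whose sum is direct. We extend the Berman/Ramaiyer Steiner tree heuristic to this problem. This gives a prophet inequality with ratio $k+1$ for independent, finitely supported offers. It also gives a deterministic one-pass algorithm with ratio $(1+\epsilon)k$ that stores $O(r\epsilon^{-1}\log\epsilon^{-1})$ subspaces, where $r$ is a known bound on the size of a solution. For nonnegative submodular objectives we obtain the one-pass ratio $k+O(\sqrt k)$. The proofs work for modular flats of any matroid, but not for parity in arbitrary matroids.

## 1 Introduction

Consider a finite set of weighted *items*, where each item $z$ is a subspace $F_z$ of dimension at most $k$ in a common vector space. A set of items is a *matching* if the sum of its subspaces is direct. The *linear matroid $k$-parity problem* asks for a matching of maximum weight. It contains $k$-set packing and the intersection of $k$ matroids represented over one field. It also contains the choice of a heaviest hyperforest with hyperedges of size at most $k+1$, which is the choice that a Steiner tree heuristic makes among full components.

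The greedy algorithm has performance ratio $k$, but it must see the items in order of decreasing weight. We ask what is lost in the two standard models where this is impossible.

In the *prophet* model, items are offered in independent random rounds with known distributions. Decisions are irrevocable, and the algorithm is compared with the expected offline optimum. For the intersection of $k$ matroids, Kleinberg and Weinberg [16] obtained the ratio $4k-2$, and Feldman, Svensson and Zenklusen [8] obtained $e(k+1)$. The ratio $k+1$ is known for set packing [19, 4]. It was recently reached for matroid intersection by Kalantarzadeh and Pashkovich [14], and for $k$-matchoids by MacRury, Nuti and Vondrák [20]. (A $k$-matchoid is a system of matroid constraints in which each item takes part in at most $k$.) A lower bound $k^{1-o(1)}$ holds already for partition matroids [9].

In the *streaming* model, items arrive once in adversarial order and few of them can be stored. Paz and Schwartzman [21] reached the ratio $2+\epsilon$ for graph matching. Garg, Jordan and Svensson [10] extended this to two matroids and conjectured $k+\epsilon$ for $k$ matroids. Huang and Sellier [13] confirmed the conjecture when all but one are partition matroids. For monotone submodular objectives on $k$-matchoids the ratio $4k$ is known [2, 3]. For parity, the published bounds we know come from wider classes of independence systems. They are $k^2+\epsilon$ [5] and $O(k\log k)$ [6] for weights, and $O(k\log k)$ for submodular objectives [12].

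Results on matchoids do not transfer to parity, even for $k=2$. In projective 3-space over $GF(q)$, a line meets $q(q+1)^2$ other lines, while a pairwise intersecting family has at most $q^2+q+1$ lines. So any description of this instance as a matchoid puts each line in at least $q+1$ matroids.

Here we prove the following for linear matroid $k$-parity.

- **Prophet model.** The ratio $k+1$ holds for finitely supported distributions, even if each round offers a menu of items. If the order of rounds is known, the algorithm takes polynomial time. If the order is chosen adaptively from past outcomes, there exist fixed prices with the same guarantee.
- **Streaming model.** Given a bound $r$ on the size of a matching, one deterministic pass achieves $(1+\epsilon)k$ for weights. It achieves $(1+\epsilon)(\sqrt k+1)^2$ for nonnegative monotone submodular objectives and $k+2\sqrt{k+1}+3$ for all nonnegative submodular objectives. For fixed $k$ and $\epsilon$ it stores $O(r)$ items.

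The proofs also cover $k$-matchoids of arbitrary matroids, so the ratio conjectured in [10] is a special case. They do not cover parity in arbitrary matroids, and they do not improve the ratio for the Steiner tree problem itself.

Our starting point is the heuristic of Berman and Ramaiyer [1], in the form presented by Karpinski and Zelikovsky [15]. Section 2 restates its basic step for matroids, and Section 3 analyses the resulting two-phase algorithm. Sections 4 and 5 apply it to the prophet and streaming models.

## 2 Berman/Ramaiyer's Step for Flags

The heuristic of [1] keeps a minimum spanning tree of the terminals. When it meets a full component with gain $g>0$, it does not commit to it. It replaces the tree edges that the component would remove by artificial edges between the terminals of the component, each cheaper by $g$. The artificial edges are *chosen to fit the current tree*.

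This last feature is the one we need. The algorithms of [21, 10] assign prices to $k$ fixed elements of each item, and for parity this fails. Take many lines through one point, each given by two generic vectors. No given vector is spanned by the other lines, yet no two lines form a matching.

Let $M$ be a matroid of finite rank on a possibly infinite ground set $E$. Write $X\vee Y$ for the closure of $X\cup Y$, and put $\operatorname{rk}(X\mid Y)=\operatorname{rk}(X\vee Y)-\operatorname{rk}Y$. By submodularity, $\operatorname{rk}(X\mid Y)$ does not increase when $Y$ grows. A flat $F$ is *modular* if $\operatorname{rk}(F\mid X)=\operatorname{rk}F-\operatorname{rk}(F\cap X)$ for every flat $X$.

**Standing assumption.** *Every item $z$ is a modular flat $F_z$ of rank at most $k$.*

For a set $A$ of items, let $F_A$ be the join of their flats. Then $A$ is a *matching* if $\operatorname{rk}F_A=\sum_{z\in A}\operatorname{rk}F_z$.

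Every subspace of a vector space is modular. In any matroid, flats of rank at most one are modular, and so are direct sums of modular flats. Hence a $k$-matchoid also satisfies the assumption: take for $M$ the direct sum of its matroids, and for $F_z$ the closure of the copies of $z$. Items that are loops are dropped. By giving items private coloops, we assume that every $F_z$ has rank exactly $k$.

If $F$ is modular and $X,Y$ are flats with $F\cap X\subseteq Y\subseteq F$, then

$$\operatorname{rk}(Y\mid X)=\operatorname{rk}Y-\operatorname{rk}(F\cap X).\tag{1}$$

Indeed,
$$\operatorname{rk}(F\mid X)=\operatorname{rk}(Y\mid X)+\operatorname{rk}(F\mid X\vee Y)\le \operatorname{rk}(Y\mid F\cap X)+\operatorname{rk}(F\mid Y)=\operatorname{rk}(F\mid X),$$
so both termwise inequalities are equalities.

A *flag* is a left-continuous family of flats $V=(V_\theta)_{\theta\in\mathbb R}$ that shrinks as $\theta$ grows, equals $E$ for $\theta\le0$, and has rank $0$ for large $\theta$. It is *trivial* if it has rank $0$ for all $\theta>0$. The *level* of a non-loop $x$ is the largest $\theta$ with $x\in V_\theta$. We write $V\subseteq V'$ if $V_\theta\subseteq V'_\theta$ for all $\theta$.

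Define the *size* of $V$, the *price* of a matching $A$, and the *price of an item $z$ after $A$* by

$$|V|=\int_0^\infty\operatorname{rk}V_\theta\,d\theta,\qquad P_V(A)=\int_0^\infty\big(\operatorname{rk}V_\theta-\operatorname{rk}(V_\theta\mid F_A)\big)\,d\theta,$$

$$P_V(z\mid A)=\int_0^\infty\operatorname{rk}\big(F_z\cap(F_A\vee V_\theta)\big)\,d\theta .$$

Put $P_V(z)=P_V(z\mid\emptyset)$. Clearly $P_V(z\mid A)$ does not decrease when $A$ or $V$ grows.

**Lemma 1** *Let $A$ be a matching and $z\notin A$.*

*(a) If $V\subseteq V'$, then $0\le P_{V'}(A)-P_V(A)\le|V'|-|V|$. In particular, $P_V(A)\le |V|$.*

*(b) If $A+z$ is a matching, then $P_V(A+z)=P_V(A)+P_V(z\mid A)$. Otherwise $P_V(z\mid A)=\infty$.*

**Proof.** For (a), note that

$$P_{V'}(A)-P_V(A)=\int_0^\infty\big(\operatorname{rk}(V'_\theta\mid V_\theta)-\operatorname{rk}(V'_\theta\mid F_A\vee V_\theta)\big)\,d\theta.\tag{2}$$

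The integrand lies between $0$ and $\operatorname{rk}V'_\theta-\operatorname{rk}V_\theta$. Comparison with the trivial flag gives the second claim.

If $A+z$ is a matching, the integrand of $P_V(A+z)-P_V(A)$ is $k-\operatorname{rk}(F_z\mid F_A\vee V_\theta)$. By modularity, this is the integrand of $P_V(z\mid A)$. Otherwise $\operatorname{rk}(F_z\mid F_A)<k$, so $F_z\cap F_A$ has positive rank and the integral diverges. ♦

To *raise* an item $z$ by $g\ge0$ means to replace $V$ by the flag

$$V'_\theta=V_\theta\vee(F_z\cap V_{\theta-g}).$$

We have $V\subseteq V'$, and a larger $V$ gives a larger $V'$.

To recover the step of [1], take the graphic matroid on the terminals and a large number $B$. Let $V_\theta$ be spanned by the tree edges of cost at most $B-\theta$. Give a full component with $j$ terminals and cost $d$ the weight $(j-1)B-d$. Then weight minus price is its gain, and raising it inserts the artificial edges.

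**Lemma 2** *Let $V'$ be obtained from $V$ by raising $z$ by $g$. Then*

*(a) $|V'|=|V|+kg$ and $P_{V'}(z)\ge P_V(z)+kg$;*

*(b) for every matching $A$,*
$$P_{V'}(A)-P_V(A)\ge\min\{g,\;P_V(z\mid A)-P_V(z)\}.$$

**Proof.** Put $a(\theta)=F_z\cap V_\theta$ and $b(\theta)=F_z\cap(F_A\vee V_\theta)$. By (1),
$$\operatorname{rk}(V'_\theta\mid V_\theta)=\operatorname{rk}a(\theta-g)-\operatorname{rk}a(\theta).$$
The integral of this over $\theta>0$ is $\int_{-g}^0\operatorname{rk}a(\theta)\,d\theta=kg$. Since also $F_z\cap V'_\theta\supseteq a(\theta-g)$, part (a) follows.

The integrand in (2) now equals
$$I(\theta)=\operatorname{rk}a(\theta-g)-\operatorname{rk}a(\theta)-\operatorname{rk}\big(a(\theta-g)\mid F_A\vee V_\theta\big)\ \ge 0.$$

*Case 1.* Let $b(\theta)\subseteq a(\theta-g)$ for all $\theta>0$. Since $b(\theta)\subseteq F_A\vee V_\theta$, the last rank in $I(\theta)$ is at most $\operatorname{rk}a(\theta-g)-\operatorname{rk}b(\theta)$. So $I(\theta)\ge\operatorname{rk}b(\theta)-\operatorname{rk}a(\theta)$, which integrates to $P_V(z\mid A)-P_V(z)$.

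*Case 2.* Let $x\in b(\theta_0)\setminus a(\theta_0-g)$ for some $\theta_0$. The level $h$ of $x$ satisfies $0\le h<\theta_0-g$. For every $\theta\in(h,h+g]$, the element $x$ lies in both $a(\theta-g)$ and $F_A\vee V_\theta$, but not in the flat $a(\theta)$. So the last rank in $I(\theta)$ is at most $\operatorname{rk}a(\theta-g)-\operatorname{rk}a(\theta)-1$. Thus $I(\theta)\ge1$ on an interval of length $g$. ♦

**Remark 1** *A flag obtained by $m$ raises from the trivial flag is described by $km$ elements with numerical labels.* For $\theta>0$, the flat $V_\theta$ is spanned by the elements with label at least $\theta$. To raise $z$, choose a basis of $F_z$ that contains a basis of each $a(\theta)$. Add each basis element, labelled with its level plus $g$. For subspaces this is Gaussian elimination. For matchoids the basis consists of the copies of $z$, and independence queries suffice. Running times below count arithmetic operations and oracle calls.

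## 3 Two-phase algorithm

A *stack* is a sequence of distinct items $z_1,\dots,z_m$ with weights $w(z_i)$ and *gains* $g_i\ge0$. Let $V^0$ be trivial, and obtain $V^i$ from $V^{i-1}$ by raising $z_i$ by $g_i$. We call $V^m$ the flag of the stack. By Lemma 2 its size is $k\sum g_i$. The stack is *sound* if

$$w(z_i)\ge P_{V^{i-1}}(z_i)+g_i\quad\text{for all } i.$$

Deleting entries, while keeping the other gains unchanged, can only shrink the flags. So every subsequence of a sound stack is sound.

*Evaluation Phase.* Build a sound stack. In the simplest version, each item whose weight exceeds its current price is pushed, with the difference as its gain.

*Selection Phase.* Start with $A=\emptyset$. For $i=m,\dots,1$, add $z_i$ to $A$ if $w(z_i)\ge P_{V^{i-1}}(z_i\mid A)$.

**Theorem 1** *On a sound stack, the selection phase returns a matching of weight at least $\sum_i g_i$.*

**Proof.** By Lemma 1(b), $A$ remains a matching. Let $A_i$ be its value just before $z_i$ is inspected, and let $A_0$ be the output. Put $\Phi_i=w(A_i)-P_{V^i}(A_i)$. Then $\Phi_m=0$ and $\Phi_0=w(A_0)$. Writing $y^+=\max\{y,0\}$, we get from Lemma 1(b)

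$$\Phi_{i-1}-\Phi_i=\big(P_{V^i}(A_i)-P_{V^{i-1}}(A_i)\big)+\big(w(z_i)-P_{V^{i-1}}(z_i\mid A_i)\big)^+ .$$

Let $\Delta=P_{V^{i-1}}(z_i\mid A_i)-P_{V^{i-1}}(z_i)$. The first term is at least $\min\{g_i,\Delta\}$ by Lemma 2(b). The second is at least $(g_i-\Delta)^+$ by soundness. These two bounds add up to $g_i$. ♦

## 4 Matchings in the Prophet Model

There are $n$ independent rounds. Each round has finitely many *scenarios* $\sigma$, with known probabilities $q_\sigma$. A scenario is a finite, possibly empty, menu of items with nonnegative weights. Items of different scenarios are regarded as distinct, though their flats may coincide. In each round the algorithm sees the realized menu and irrevocably accepts at most one of its items. The accepted items must form a matching.

We compare with a relaxation based on Vande Vate's fractional matchings [22]. Let $LP$ be the maximum of $\sum_z w(z)x_z$ over all $x\ge0$ such that

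$$\sum_{z\in\sigma}x_z\le q_\sigma\ \text{ for every scenario }\sigma,\qquad \sum_z x_z\operatorname{rk}(F_z\cap X)\le\operatorname{rk}X\ \text{ for every flat }X.$$

The incidence vector of a matching satisfies the second family of constraints. So the probabilities with which the offline optimum uses the items are feasible, and $LP$ is at least the expected offline optimum.

The *surplus* of a scenario under a flag $V$ is $s_\sigma(V)=\max_{z\in\sigma}(w(z)-P_V(z))^+$, and is $0$ for an empty menu. Integrating the constraints for $X=V_\theta$ gives $\sum_zx_zP_V(z)\le|V|$. Therefore every flag satisfies

$$LP\le|V|+\sum_\sigma q_\sigma s_\sigma(V).\tag{3}$$

First let the order of rounds be known. We run the evaluation phase in advance, backwards in time, and the selection phase becomes the online algorithm. A backward recursion of this kind was used for set packing in [19], and prices depending on the accepted set appear in [16].

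**Theorem 2** *If the order of rounds is known and the scenarios are listed explicitly, a deterministic polynomial time algorithm obtains expected weight at least $LP/(k+1)$.*

Here and in Theorem 4, the time bound refers to subspaces or matchoids, as in Remark 1.

**Proof.** Start from the trivial flag. Process the scenarios of round $n$, then those of round $n-1$, and so on. Let $V^\sigma$ be the flag when $\sigma$ is reached, and put $s_\sigma=s_\sigma(V^\sigma)$ and $g_\sigma=q_\sigma s_\sigma$. If $s_\sigma>0$, choose an item $z_\sigma\in\sigma$ attaining this surplus and raise it by $g_\sigma$. Scenarios with $s_\sigma=0$ are ignored, also by the online algorithm.

Let $\Gamma=\sum_\sigma g_\sigma$. The final flag has size $k\Gamma$ and contains every $V^\sigma$. So (3) gives $LP\le(k+1)\Gamma$.

Let $W^t$ be the flag after rounds $n,\dots,t$ have been processed, with $W^{n+1}$ trivial. Suppose that $\sigma$ occurs in round $t$ and $A$ has been accepted so far. The algorithm accepts $z_\sigma$ if $w(z_\sigma)\ge P_{W^{t+1}}(z_\sigma\mid A)$. This keeps $A$ a matching.

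Let $\Phi_t=w(A)-P_{W^t}(A)$, evaluated before round $t$. Then $\Phi_1=0$, and $\Phi_{n+1}$ is the final weight. Given $A$, the expectation of $\Phi_{t+1}-\Phi_t$ is

$$P_{W^t}(A)-P_{W^{t+1}}(A)+\sum_{\sigma}q_\sigma\big(w(z_\sigma)-P_{W^{t+1}}(z_\sigma\mid A)\big)^+,$$

where the sum runs over the scenarios of round $t$. Put $\Delta_\sigma=P_{V^\sigma}(z_\sigma\mid A)-P_{V^\sigma}(z_\sigma)$. Apply Lemma 2(b) to each raise of round $t$, and use $W^{t+1}\subseteq V^\sigma$. The expectation is then at least

$$\sum_\sigma\big(\min\{g_\sigma,\Delta_\sigma\}+q_\sigma(s_\sigma-\Delta_\sigma)^+\big)\ge\sum_\sigma g_\sigma ,$$

since $q_\sigma(s_\sigma-\Delta_\sigma)^+\ge(g_\sigma-\Delta_\sigma)^+$. Summing over $t$ shows that the expected final weight is at least $\Gamma$. ♦

Now let an adversary choose each next round, knowing the past outcomes but not the future ones. We fix one flag $V$. An item $z$ is *blocked* by $A$ if $P_V(z\mid A)>P_V(z)$. A blocked item stays blocked as $A$ grows. The *fixed price rule* takes from each menu an unblocked item maximizing $w(z)-P_V(z)$, provided that this value is positive.

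We find the flag by minimizing a potential. This takes the place of the fixed point prices of [4] and the density decompositions of [14].

**Theorem 3** *There is a flag for which the fixed price rule obtains expected weight at least $LP/(k+1)$ against every such adversary.*

**Proof.** Let $V$ minimize

$$J(V)=\int_0^\infty\theta\operatorname{rk}V_\theta\,d\theta+\frac12\sum_\sigma q_\sigma s_\sigma(V)^2 .$$

To see that the minimum exists, describe a flag by a maximal chain of flats $X_0\subset\dots\subset X_R$ and levels $h_1\ge\dots\ge h_R\ge0$. The first term of $J$ is $\frac12\sum h_i^2$, and
$$P_V(z)=\sum_ih_i\big(\operatorname{rk}(F_z\cap X_i)-\operatorname{rk}(F_z\cap X_{i-1})\big).$$
As the chain varies, only finitely many functions of $(h_1,\dots,h_R)$ arise. Each is continuous and tends to infinity with $h_1$.

Write $s_\sigma=s_\sigma(V)$ and $\Gamma=\sum_\sigma q_\sigma s_\sigma$.

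**Claim 1** $|V|\le k\Gamma$.

**Proof.** For a small $\eta>0$, replace $V_\theta$ by $V_{\theta+\eta}$ for all $\theta>0$. The first term of $J$ changes by $-\eta|V|+O(\eta^2)$. Each price falls by at most $k\eta$, so the second term grows by at most $k\eta\Gamma+O(\eta^2)$. Minimality gives the claim. ♦

Say that a scenario $\sigma$ with $s_\sigma>0$ is *lost* at $A$ if all its items attaining the surplus $s_\sigma$ are blocked by $A$.

**Claim 2** *For every matching $A$, the sum of $q_\sigma s_\sigma$ over the scenarios lost at $A$ is at most $P_V(A)$.*

**Proof.** Consider the flag $V'_\theta=(F_A\vee V_\theta)\cap V_{\theta-\eta}$, which contains $V$. Let $H$ be the finite set consisting of $0$ and all levels in $V$. Let $V_{h+}$ be the value of $V$ just above $h$. For small $\eta$, the two flags differ only on the intervals $(h,h+\eta]$ with $h\in H$. There $V_{h+}$ is replaced by
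$$Y_h=(F_A\vee V_{h+})\cap V_h .$$
By submodularity, $\operatorname{rk}Y_h-\operatorname{rk}V_{h+}\le d_h$, where
$$d_h=\operatorname{rk}(V_h\mid V_{h+})-\operatorname{rk}(V_h\mid F_A\vee V_{h+}).$$
The number $d_h$ is the drop of the integrand of $P_V(A)$ at $h$, so $P_V(A)=\sum_hh\,d_h$. Hence the first term of $J$ grows by at most $\eta P_V(A)+O(\eta^2)$.

Let $z$ be blocked. Then for some $\theta>0$ there is $x\in F_z\cap(F_A\vee V_\theta)$ with $x\notin V_\theta$. Its level $h$ is less than $\theta$, so $x\in Y_h\setminus V_{h+}$. Thus the price of $z$ grows by at least $\eta$.

No price falls. So for small $\eta$, the surplus of each lost scenario falls by at least $\eta$, and no surplus grows. The second term of $J$ therefore falls by at least $\eta\sum_{\sigma\text{ lost}}q_\sigma s_\sigma-O(\eta^2)$. Minimality gives the claim. ♦

Let $A$ be the final accepted set. Each of its items was unblocked when accepted. By Lemma 1(b), $A$ is a matching and $P_V(A)=\sum_{z\in A}P_V(z)$.

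Call $w(z)-P_V(z)$ the *utility* of the round in which $z$ is accepted, and give the other rounds utility $0$. When a round is presented, its scenario is independent of the history. So its conditional expected utility is at least the sum of $q_\sigma s_\sigma$ over its scenarios that are not yet lost. These include all its scenarios that are not lost at the final $A$. By Claim 2,

$$\mathbb E\,w(A)\ge\mathbb E\Big[P_V(A)+\sum_{\sigma\text{ not lost at }A}q_\sigma s_\sigma\Big]\ge\Gamma .$$

Finally, (3) and Claim 1 give $LP\le(k+1)\Gamma$. ♦

**Remark 2** *For prime powers $k$, the ratio $k+1$ with respect to $LP$ is optimal.* The example is from [18]. Take the free matroid on the points of an affine plane of order $k$. The items are the lines, and the $k+1$ parallel classes are the rounds. Each round offers at most one line. In the first $k$ rounds, each line has probability $(1-\epsilon)/k$ and weight $1$. In the last round, each line has probability $\epsilon/k$ and weight $1/\epsilon$. Then $LP=k(1-\epsilon)+1$. Lines of different classes meet, so an online algorithm obtains at most $1$ in expectation.

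## 5 Approximating Matchings in One Pass

Now the items arrive in adversarial order, and the objective is a nonnegative submodular function $f$. The algorithm knows $k$ and a bound $r$ on the number of items in a matching. It can examine $M$ and $f$ only on stored items and the arriving item. We measure memory in stored items. By Remark 1, each needs $O(k^2)$ auxiliary numbers or field elements.

**Theorem 4** *For $0<\epsilon\le1/2$ there are deterministic polynomial time one-pass algorithms with the following guarantees.*

| | Objective | Performance ratio | Stored items |
|---|---|---|---|
| (a) | additive | $(1+\epsilon)k$ | $O(r\epsilon^{-1}\log\epsilon^{-1})$ |
| (b) | monotone submodular | $(1+\epsilon)(\sqrt k+1)^2$ | $O(r\sqrt k\log(k/\epsilon))$ |
| (c) | submodular | $k+2\sqrt{k+1}+3$ | $O(rk^{3/2}\log 2k)$ |

We combine Theorem 1 with four known devices: a multiplicative threshold [21], deletion of small gains [21, 11], marginal values as weights [17], and several disjoint solutions [7].

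The parameters are $\alpha>0$ and an integer $\ell$ with $1\le\ell\le1+(1+\alpha)k$. Put $\beta=1+1/\alpha$ and $\delta=\epsilon/(8\ell\beta)$. We keep stacks $S_1,\dots,S_\ell$. Let $G$ be the total gain pushed so far, including entries that were later deleted. Let $\tau$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\delta G/r$, with $\tau=0$ while $G=0$.

*Evaluation Phase.* Process an arriving item $z$ as follows.

1. For each $j$, compute $w_j(z)=f(S_j+z)-f(S_j)$ and the price $p_j(z)$ of $z$ in the flag of $S_j$. Call $j$ *eligible* if $w_j(z)>(1+\alpha)p_j(z)$ and $w_j(z)-p_j(z)\ge\tau$.
2. If some index is eligible, choose an eligible $j$ maximizing $w_j(z)-p_j(z)$. Push $z$ on $S_j$ with this gain and with weight $w(z)=w_j(z)$.
3. Update $G$ and $\tau$, delete all entries with gain below $\tau$, and rebuild the flags.

*Selection Phase.* Apply Theorem 1 to each stack, obtaining matchings $A_1,\dots,A_\ell$. Output the best of them.

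The stacks are always sound, and an entry with gain $g$ has weight at most $\beta g$.

**Lemma 3** *The total deleted gain is at most $\epsilon G/4$. The stacks hold $O(\ell\beta r\log\delta^{-1})$ items at any time.*

**Proof.** Fix a stack and a power of two $\gamma$. Consider the class of all entries ever pushed on this stack with gain in $[\gamma,2\gamma)$. None of them is deleted while $\tau\le\gamma$, and none is pushed once $\tau\ge2\gamma$. So at some moment they are all present, and they form a sound stack. By Theorem 1, their total gain is at most the weight of a matching among them, which is at most $2\beta\gamma r$. In particular, the class has at most $2\beta r$ entries.

The deleted classes have $\gamma\le\tau/2$. Their total gain is therefore at most $2\ell\beta r\tau\le2\ell\beta\delta G=\epsilon G/4$.

After step 3, every gain exceeds $\delta G/(2r)$. At most $r$ entries have gain $G/r$ or more. The others lie in $O(\log\delta^{-1})$ classes per stack. ♦

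Deletions may lower the prices of many items at once. The next lemma controls this by following the price of a whole matching. Let $\pi_j(z)$ be the price of $z$ in the flag of $S_j$ just after step 2 for $z$.

**Lemma 4** *Every matching $O$ satisfies $\sum_{j}\sum_{z\in O}\pi_j(z)\le kG$.*

**Proof.** Fix $j$. Let $V$ be the current flag of $S_j$, let $D$ be the gain deleted from $S_j$ so far, and let $O'$ consist of the items of $O$ that have passed step 2. Consider $\Psi=P_V(O')+kD$, which is initially $0$.

A push does not decrease $\Psi$, by Lemma 1(a). Deleting gain $d$ shrinks the flag and reduces its size by exactly $kd$, so it does not decrease $\Psi$ either. Adding $z$ to $O'$ increases $\Psi$ by $P_V(z\mid O')\ge\pi_j(z)$. At the end $\Psi\le|V|+kD$, which is $k$ times the total gain pushed on $S_j$. Now sum over $j$. ♦

**Proof of Theorem 4.** Let $O$ be an optimal matching. From now on $G$ and $\tau$ have their final values, so $\ell r\tau\le\epsilon G/8$. If $j$ was not eligible for $z$, then

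$$w_j(z)\le(1+\alpha)\pi_j(z)+\tau.\tag{4}$$

If $z$ was pushed on $S_j$ with gain $g$, then Lemma 2(a) gives

$$\pi_j(z)\ge p_j(z)+kg.\tag{5}$$

(a) Take $\ell=1$ and $\alpha=\epsilon/4$. By (5), inequality (4) also holds for pushed items. Lemma 4 gives
$$f(O)\le(1+\alpha)kG+\epsilon G/8\le(1+\epsilon/2)kG.$$
By Theorem 1 and Lemma 3, the output has weight at least $(1-\epsilon/4)G$. The ratio is at most $(1+\epsilon)k$.

For the other two parts, let $U_j$ be the set of all items ever pushed on $S_j$. The stack $S_j$ is always a subset of the items pushed on it so far. So submodularity gives

$$f(O\cup U_j)\le f(\emptyset)+\sum_{z\in U_j}w(z)+\sum_{z\in O\setminus U_j}w_j(z).\tag{6}$$

We claim that every item $z$ satisfies

$$\sum_{j:\,z\notin U_j}w_j(z)\le(1+\alpha)\sum_{j=1}^{\ell}\pi_j(z)+\ell\tau.\tag{7}$$

If $z$ was not pushed, this follows from (4). Suppose it was pushed on $S_i$ with gain $g$. Ineligible indices are again covered by (4). An eligible $j\ne i$ has $w_j(z)\le\pi_j(z)+g$ by the choice of $i$. By (5), these extra terms add up to at most $(\ell-1)g\le(1+\alpha)kg\le(1+\alpha)\pi_i(z)$. This proves (7).

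Put $c=(1+\alpha)k+\beta$. Summing (6) over $j$ and using (7) and Lemma 4, we obtain

$$\sum_jf(O\cup U_j)\le\ell f(\emptyset)+(c+\epsilon/8)G .$$

When an item of $A_j$ arrived, all earlier items of $A_j$ were in $S_j$. Hence $f(A_j)\ge f(\emptyset)+w(A_j)$ by submodularity. Theorem 1 and Lemma 3 now give $\sum_jf(A_j)\ge\ell f(\emptyset)+(1-\epsilon/4)G$. Therefore

$$\sum_jf(O\cup U_j)\le(1+\epsilon)\,c\,\ell\,\max_jf(A_j).\tag{8}$$

(b) Take $\ell=1$ and $\alpha=1/\sqrt k$. Then $c=(\sqrt k+1)^2$, and the left side of (8) is at least $f(O)$.

(c) The sets $U_j$ are disjoint. By submodularity and nonnegativity,
$$\sum_jf(O\cup U_j)\ge(\ell-1)f(O)+f\big(O\cup\textstyle\bigcup_jU_j\big)\ge(\ell-1)f(O).$$
Take $y=\lceil\sqrt{k+1}\,\rceil$, $\alpha=y/k$ and $\ell=k+y+1$. Then

$$\frac{c\,\ell}{\ell-1}=k+2+y+\frac{k+1}{y}\le k+2\sqrt{k+1}+\frac52\le7k .$$

With $\epsilon=1/(14k)$, inequality (8) gives the stated ratio.

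In all three cases the memory bound follows from Lemma 3. ♦

## 6 Open problems

The main remaining question is whether the ratios $k+1$ and $(1+\epsilon)k$ hold for $k$-parity in arbitrary matroids. Our proofs need every dependence between an item and a flat to be witnessed by a common element. This fails in the Vámos matroid, where some coplanar lines cannot be made to meet.

Theorem 3 proves only that a good flag exists, and we have not given a polynomial time method for finding it. Also, Remark 2 shows optimality only with respect to $LP$. We do not know the best ratio with respect to the offline optimum.

## References

[1] P. Berman, V. Ramaiyer. *Improved approximations for the Steiner tree problem.* J. Algorithms 17, 381–408, 1994.

[2] A. Chakrabarti, S. Kale. *Submodular maximization meets streaming: matchings, matroids, and more.* arXiv:1309.2038.

[3] C. Chekuri, S. Gupta, K. Quanrud. *Streaming algorithms for submodular function maximization.* arXiv:1504.08024.

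[4] J. Correa, A. Cristi, A. Fielbaum, T. Pollner, S. M. Weinberg. *Optimal item pricing in online combinatorial auctions.* IPCO, 2022.

[5] M. Crouch, D. Stubbs. *Improved streaming algorithms for weighted matching, via unweighted matching.* APPROX, 2014.

[6] M. Feldman, R. Haba. *Almost optimal semi-streaming maximization for k-extendible systems.* arXiv:1906.04449.

[7] M. Feldman, C. Harshaw, A. Karbasi. *How do you want your greedy: simultaneous or repeated?* J. Mach. Learn. Res. 24, 2023.

[8] M. Feldman, O. Svensson, R. Zenklusen. *Online contention resolution schemes.* SODA, 2016.

[9] D. Fotakis, C. Platanos, T. Tolias. *A nearly tight lower bound for matroid intersection prophet inequalities.* arXiv:2609.20696.

[10] P. Garg, L. Jordan, O. Svensson. *Semi-streaming algorithms for submodular matroid intersection.* arXiv:2102.04348.

[11] M. Ghaffari, D. Wajc. *Simplified and space-optimal semi-streaming (2+ε)-approximate matching.* SOSA, 2019.

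[12] R. Haba, E. Kazemi, M. Feldman, A. Karbasi. *Streaming submodular maximization under a k-set system constraint.* arXiv:2002.03352.

[13] C.-C. Huang, F. Sellier. *Semi-streaming algorithms for submodular function maximization under b-matching, matroid, and matchoid constraints.* arXiv:2107.13071.

[14] S. Kalantarzadeh, K. Pashkovich. *Simple and almost non-adaptive 1/2-approximation for matroid prophet inequalities.* arXiv:2607.20269.

[15] M. Karpinski, A. Zelikovsky. *1.757 and 1.267-approximation algorithms for the network and rectilinear Steiner tree problems.* Preprint. See also *New approximation algorithms for the Steiner tree problems,* J. Comb. Optim. 1, 47–65, 1997.

[16] R. Kleinberg, S. M. Weinberg. *Matroid prophet inequalities.* arXiv:1201.4764.

[17] R. Levin, D. Wajc. *Streaming submodular matching meets the primal-dual method.* SODA, 2021.

[18] W. Ma, C. MacRury, J. Zhang. *Online contention resolution schemes for network revenue management and combinatorial auctions.* Preprint, 2024.

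[19] Y. Ma, P. Rusmevichientong, M. Sumida, H. Topaloglu. *An approximation algorithm for network revenue management under nonstationary arrivals.* Oper. Res. 68, 2020.

[20] C. MacRury, P. Nuti, J. Vondrák. *Prophet inequalities and online contention resolution for matchoids.* arXiv:2609.20939.

[21] A. Paz, G. Schwartzman. *A (2+ε)-approximation for maximum weight matching in the semi-streaming model.* SODA, 2017.

[22] J. H. Vande Vate. *Fractional matroid matchings.* J. Combin. Theory Ser. B 55, 133–145, 1992.
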